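# True Alternation Is the Best Prescribed Order of Black-Box Least-Squares Solves for Small-Gap CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares (ALS) for canonical correlation analysis (CCA) divides its work between two ridge regressions. Xu and Li improved it by changing the order of this work. We ask whether any other order is better. The regression solver is a black box that shrinks the error of a warm start by a factor $\gamma$. Algorithms are deterministic and reach the data only through this solver and through inner products. Let $\rho\ge 0.9$ bound the ratio $\sigma_{k+1}/\sigma_k$ of canonical correlations. We prove that, in high dimension, **every order of calls fixed in advance** needs $(1-o(1))\tau^{-1}\log\frac1\epsilon$ calls in the worst case to reach accuracy $\epsilon$, where
$$\rho\cosh\tau+\tfrac{4\gamma}{(1-\gamma)^2}\sinh^2\tau=1 .$$
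Given $\rho$, $\gamma$, a bound on $\sigma_1/\sigma_k$ and a start within angle $\pi/4$, **strict alternation attains this bound** with block size $k$. In the limit $\rho\to1$, uncoupled updates need at least $\sqrt2$ times as many calls, and choosing the order adaptively saves at most a factor of $\sqrt2$.

## 1 Introduction

Let $\mathbf X\in\mathbb R^{d_x\times n}$ and $\mathbf Y\in\mathbb R^{d_y\times n}$ be two centered views, and put
$$\mathbf C_{xy}=\tfrac1n\mathbf X\mathbf Y^\top,\qquad \mathbf C_{xx}=\tfrac1n\mathbf X\mathbf X^\top+r_x\mathbf I,\qquad \mathbf C_{yy}=\tfrac1n\mathbf Y\mathbf Y^\top+r_y\mathbf I .$$
The canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\mathbf C=\mathbf C_{xx}^{-1/2}\mathbf C_{xy}\mathbf C_{yy}^{-1/2}$. CCA asks for the top-$k$ canonical subspaces $(\mathbf U,\mathbf V)$. The error $\theta$ of an estimate $(\mathbf\Phi,\mathbf\Psi)$ is the larger of the two largest principal angles, in the metrics $\mathbf C_{xx}$ and $\mathbf C_{yy}$.

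ALS rests on the ridge regression whose solution is $\mathbf\Phi^\star=\mathbf C_{xx}^{-1}\mathbf C_{xy}\mathbf\Psi$, and on its counterpart in the other view. An iterative solver takes the target $\mathbf\Psi$ and a warm start $\mathbf\Phi$, and returns $\mathbf\Phi^+$ with
$$\|\mathbf C_{xx}^{1/2}(\mathbf\Phi^+-\mathbf\Phi^\star)\|_F\le\gamma\,\|\mathbf C_{xx}^{1/2}(\mathbf\Phi-\mathbf\Phi^\star)\|_F .\tag{1}$$
We call this an *$x$-call*, and define a *$y$-call* symmetrically, with the same $\gamma\in[0,1)$. An inner loop is a run of calls in one view.

Earlier ALS methods [3, 4] solve the two regressions independently. The truly alternating least-squares (TALS) of Xu and Li [1] feeds each solution into the next regression, which roughly halves the iteration bound. Write $\Delta=1-\rho$ for the gap. For fixed $\gamma$ and $\sigma_k$ bounded below, their Theorem 1 amounts to $O(\Delta^{-1}\log\frac1\Delta\log\frac1\epsilon)$ calls, arranged in long runs. Yet $N$ calls can be ordered in $2^N$ ways, and each order can be combined with any form of momentum. This leads to our question:

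*Which order of inexact solves is best for CCA, and how fast is it?*

Put
$$K=\frac{1+\gamma}{1-\gamma},\qquad L=K^2-1=\frac{4\gamma}{(1-\gamma)^2},$$
and let $\tau>0$ be the root of
$$\rho\cosh\tau+L\sinh^2\tau=1 .\tag{2}$$
For $\rho\ge0.9$, we show that no deterministic black-box algorithm with a prescribed order has a worst-case linear rate better than $e^{-\tau}$ per call. The order $xyxy\cdots$ attains this rate. For fixed $\gamma$, as $\epsilon\to0$ and then $\Delta\to0$, the optimal number of calls is therefore asymptotic to
$$\sqrt{\frac{2K^2-1}{2\Delta}}\;\log\frac1\epsilon .$$
In this model the bound of [1] can be improved by a factor of order $\Delta^{-1/2}\log\frac1\Delta$, and no further. Its alternating principle is optimal, while its inner loops are unnecessary after a start-up phase.

The main difficulty is that the order may be irregular, so the hard instance cannot be a Toeplitz matrix. We turn the order into an electrical network and prove one inequality that holds for each call, whatever calls surround it.

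Section 2 reviews earlier work. Section 3 gives the lower bound and Section 4 the matching algorithm. Section 5 treats uncoupled and adaptive orders, and Section 6 lists what remains open.

## 2 Related Work

Inexact ALS was analyzed in [3, 4, 1]. Nearly square-root dependence on the gap was obtained by shift-and-invert preconditioning [4, 5] and by momentum [6, 2]. These upper bounds carry extra logarithmic factors. Aguié, Even and Massoulié [7] recently sharpened the analysis of the accelerated noisy power method. They need noise proportional to the gap, and their tightness results concern that one method. Here $\gamma$ does not depend on the gap, and the lower bounds cover all algorithms in the model.

For exact solves, the factor of two gained by alternation is classical [8], and overrelaxation carries over to low-rank ALS [9]. For solves with a fixed tolerance, the closest work we know is that of Golub and Overton [10], who bound the error of the Chebyshev and Richardson methods. Schedules of inner accuracy have been optimized against upper bounds [11]. Alternating and simultaneous gradient steps have been separated in minimax optimization [12]. We know of no earlier sharp lower bound over all interleavings of two inexact solvers.

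Lower bounds with exact matrix-vector products are known for eigenvectors [13] and linear systems [14]. They cover randomized algorithms, but do not address inner accuracy or the order of calls.

We borrow several standard tools. The lower bounds use the resisting oracle [15], matrix scaling through a logarithmic barrier [16], the ground-state substitution, and Thomson's principle [17]. The upper bound uses a Jacobi–Davidson correction equation [18], a noisy power step [19], and a small-gain argument with exponential weights, as in [20].

## 3 A Lower Bound for Every Prescribed Order

Fix $k\ge1$, $\rho\in(0,1)$ and $R\ge1$. An *instance* consists of the three covariance matrices and initial blocks $(\mathbf\Phi_0,\mathbf\Psi_0)$ with $k$ columns, such that
$$\sigma_{k+1}\le\rho\sigma_k,\qquad 0<\sigma_1\le R\sigma_k,\qquad \theta_0\le\pi/4 .$$
A *$\gamma$-solver* is any procedure, possibly dependent on the history, whose replies satisfy (1).

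An *algorithm* knows $k,\rho,R,\gamma$ and the initial blocks. It may make calls with arbitrary blocks of any width. It may also ask, free of charge, for $\phi^\top\mathbf C_{xx}\phi'$, $\phi^\top\mathbf C_{xy}\psi$ and $\psi^\top\mathbf C_{yy}\psi'$ for arbitrary vectors. It has no other access to the data, and its memory and computation are unlimited. Its *budget* $m$ bounds the number of vectors it submits, including the output.

The order is *prescribed* if the sequence of views is fixed before the run. Everything else may depend on the replies. Once initialized, all three algorithms of [1] fit this model, for any predetermined inner-loop lengths.

**Theorem 1** *Let $0.9\le\rho<1$ and $0\le\gamma<1$. Consider a deterministic algorithm with budget $m$ that makes $N\ge1$ calls in a prescribed order, in dimension $d_x=d_y\ge N+m+k+1$. There are an instance and a $\gamma$-solver on which its output satisfies*
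$$\sin\theta\ \ge\ \frac{1-\rho}{20\sqrt{N+4}}\;e^{-\tau N}.$$

All proofs are in the supplementary material. The hard instance is a ladder with one rail for each view. A call extends one rail by an edge, and a rung then joins the two current endpoints. The canonical vectors decay along the ladder like a voltage. We scale the nodes so that the ladder has norm at most $\rho$, and bound its resistance by sending more current through the rail with the larger scale.

Up to rotation, the instance depends only on $k,\rho,\gamma$ and the order. The bound therefore also holds for randomized algorithms with a fixed order whose submitted vectors lie in the span of the initial blocks and the replies.

## 4 One-Call Alternating Least-Squares (OALS)

The matching algorithm makes one call per regression. It forms both the target and the warm start by short recurrences. For $\gamma>0$, put $r=e^{-\tau}$ and
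$$c=\frac{(1+\gamma)^2}{r(1+r^2)},\qquad \Pi(s)=(s-r^2)(1-r^2s)(1-s).$$
With $s=\zeta^2$, define
$$q(\zeta)=\zeta(1-\gamma s)^2,\qquad w(\zeta)=s\,\frac{\frac\rho2(1-\gamma)^2(1+s)(1-\gamma s)+c\,\Pi(s)}{s-\gamma},\qquad p(\zeta)=w(\zeta)-c\,\Pi(s).\tag{3}$$
These are polynomials of degree at most six (Lemma 3). The polynomial $q$ is odd, $p$ and $w$ are even, $w(0)=0$, and $p(0)=cr^2\neq0$. For a polynomial $g(\zeta)=\sum_jg_j\zeta^j$, write $(g*\mathbf J)_t=\sum_jg_jr^j\mathbf J_{t-j}$.

**Algorithm 1** One stage of OALS-CCA

1. **Input:** an even number $n$, and blocks with $\mathbf\Phi^\top\mathbf C_{xx}\mathbf\Phi=\mathbf\Psi^\top\mathbf C_{yy}\mathbf\Psi=\mathbf I$.
2. Rotate the blocks so that $\mathbf S=\mathbf\Phi^\top\mathbf C_{xy}\mathbf\Psi$ is positive diagonal. Set $\mathbf J_t=\mathbf 0$ for $t\le0$.
3. **For** $t=1,\dots,n$, do the following, with the views exchanged when $t$ is even.
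   - Form the target $\mathbf\Psi'=(\mathbf\Psi+(q*\mathbf J)_t)\mathbf S^{-1}$.
   - Make one $x$-call with warm start $(w*\mathbf J)_t+\mathbf\Phi(\mathbf\Phi^\top\mathbf C_{xy}\mathbf\Psi')$, and receive $\mathbf\Phi^+$.
   - Set $\mathbf F_t=\mathbf\Phi^+-\mathbf\Phi(\mathbf\Phi^\top\mathbf C_{xx}\mathbf\Phi^+)$, and define $\mathbf J_t$ by $(p*\mathbf J)_t=\mathbf F_t$.
4. **Output:** $\mathbf\Phi+\mathbf F_{n-1}$ and $\mathbf\Psi+\mathbf F_n$, orthonormalized in their metrics.

The full method has a start-up phase of bounded length, followed by $O(\log\log\frac1\epsilon)$ stages. It builds (3) from slightly enlarged values of $\rho$ and $\gamma$.

**Theorem 2** *Let $0<\rho<1$, $0\le\gamma<1$ and $0<\tau'<\tau$. For every instance and every $\gamma$-solver, OALS-CCA reaches $\sin\theta\le\epsilon$ within $\frac1{\tau'}\log\frac1\epsilon+O(1)$ strictly alternating calls of block size $k$. The $O(1)$ term depends only on $k,\rho,R,\gamma,\tau'$.*

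Let $N^\star(\epsilon)$ be the least number of calls that guarantees $\sin\theta\le\epsilon$ in every dimension. The minimum is over deterministic algorithms with a prescribed order and a budget independent of the dimension. For $\rho\ge0.9$, Theorems 1 and 2 give
$$\lim_{\epsilon\to0}\frac{N^\star(\epsilon)}{\log(1/\epsilon)}=\frac1\tau .$$
In particular, no predetermined schedule of inner-loop lengths, whether constant, growing or unequal between the views, improves on strict alternation in this limit.

## 5 Uncoupled and Adaptive Orders

An algorithm is *uncoupled* if it works in rounds. In each round it submits one $x$-call and one $y$-call before seeing either reply. Define $\tau_u$ by
$$\tanh\frac{\tau_u}2=\frac1K\sqrt{\frac{1-\rho}{1+\rho}} .$$

**Theorem 3** *Let $0.9\le\rho<1$ and $0\le\gamma<1$. Consider a deterministic uncoupled algorithm with budget $m$ and $T\ge1$ rounds, in dimension $d_x=d_y\ge T+m+k+1$. There are an instance and a $\gamma$-solver on which*
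$$\sin\theta\ge\frac{1-\rho}{20}\,e^{-\tau_uT}.$$
*The same holds for deterministic algorithms that make $T$ calls in an adaptively chosen order.*

A round costs two calls. Hence, as $\epsilon\to0$, uncoupled algorithms need at least $2\tau/\tau_u$ times as many calls as OALS-CCA. Adaptive orders save at most a factor $\tau_u/\tau$. As $\Delta\to0$, we have $\tau^2\sim2\Delta/(2K^2-1)$ and $\tau_u^2\sim2\Delta/K^2$, which gives Table 1.

Table 1: Limits as $\rho\to1$, computed from the formulas.

| $\gamma$ | Optimal prescribed cost, relative to exact solves | Gain over uncoupled updates, at least | Gain from an adaptive order, at most |
|---|---|---|---|
| general | $\sqrt{2K^2-1}$ | $2K/\sqrt{2K^2-1}$ | $\sqrt{2-K^{-2}}$ |
| $0$ | 1 | 2 | 1 |
| $1/3$ | 2.65 | 1.51 | 1.33 |
| $1/2$ | 4.12 | 1.45 | 1.38 |
| $\to1$ | $\to\infty$ | $\sqrt2$ | $\sqrt2$ |

Thus the advantage that [1] found over one uncoupled method persists against every deterministic uncoupled method in the model, however weak the solver.

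## 6 Discussion

For small gaps, true alternation is the best prescribed order of black-box solves, and its rate is given by (2). For adaptive orders, such as inner loops stopped by a residual test, we determine the optimum only within the factor in Table 1. The obstacle is that our node scales depend on future calls. We also leave open the sharp bound for $\rho<0.9$, for different values of $\gamma$ in the two views, and for unrestricted randomized algorithms.

The lower bounds limit what can be deduced from (1). They do not apply to methods that exploit the internals of a particular solver or multiply vectors by the covariance matrices.

# Supplementary Material

**Notations** We work in whitened coordinates, where $\mathbf C_{xx}=\mathbf I$, $\mathbf C_{yy}=\mathbf I$ and $\mathbf C_{xy}=\mathbf C$. The hard instances have this form, and OALS-CCA is invariant under whitening. Put $\eta=(1-\rho)/2$.

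An *$x$-rail of length $n$* consists of orthonormal vectors $f_1,\dots,f_n,a_n$ and the unit vectors
$$a_i=\sqrt{1-\gamma^2}\,f_{i+1}+\gamma a_{i+1},\qquad 0\le i<n .$$
The $a_i$ form a basis of the span, $a_i\perp f_1,\dots,f_i$, and $\langle a_i,a_{i'}\rangle=\gamma^{|i-i'|}$. We regard the indices $0,\dots,n$ as the nodes of a path.

For $x$ in the span, let $A_i=\langle a_i,x\rangle$. Then $\|x\|^2=A_n^2+\sum_{i<n}(A_i-\gamma A_{i+1})^2/(1-\gamma^2)$. Expanding and telescoping gives
$$K\|x\|^2=A^\top\mathbf MA:=\sum_{i<n}\Big[\frac L4(A_i-A_{i+1})^2+\frac{A_i^2+A_{i+1}^2}2\Big]+\frac K2(A_0^2+A_n^2).\tag{4}$$
So $\mathbf M$ is $L/4$ times the path Laplacian plus a positive diagonal matrix $\mathrm{diag}(m_i)$. Since $\mathbf M/K$ is the inverse Gram matrix of the $a_i$, we have $Kx=\sum_i(\mathbf MA)_ia_i$.

A *$y$-rail* is defined in the same way, with vectors $g_j$ and $b_j$. With two rails, $\mathbf M$ denotes the direct sum. Lemmas 1–3 follow the proofs of the theorems.

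### Proof of Theorem 1

*Step 1: the ladder.* Let $i(t)$ and $j(t)$ count the $x$-calls and $y$-calls among the first $t$ calls. Take rails of lengths $i(N)$ and $j(N)$. For $0\le t\le N$, *rung $t$* joins the $x$-node $i(t)$ to the $y$-node $j(t)$. Its weight is
$$\omega_t=\tfrac12\quad(0<t<N),\qquad \omega_0=\omega_N=\tfrac14+\tfrac K2 .$$
Let $\mu_v$ be the total weight of the rungs at node $v$. Then $\sum_v\mu_v=2\sum_t\omega_t=N+2K$.

Call $t$ corresponds to a triangle. It consists of a rail edge from a node $v$ to a node $v'$, and of rungs $t-1$ and $t$, which join $v$ and $v'$ to one node $o$ of the other rail. We assign weight $1/4$ of each of these two rungs to the triangle. This leaves weight $K/2$ on each of rungs $0$ and $N$.

Lemma 2 gives positive scales $h_v$ with $h_v(\mathbf Mh)_v=\mu_v$. For a rail edge put $\kappa_{vv'}=\frac L4h_vh_{v'}$. For any node values $A_v=h_v\xi_v$,
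$$h_v(\mathbf MA)_v=\mu_v\xi_v+\sum_{v'\sim v}\kappa_{vv'}(\xi_v-\xi_{v'}),\tag{5}$$
where the sum is over rail neighbors.

*Step 2: the matrix.* Writing $h^x,h^y$ for the scales on the two rails, define
$$\mathbf C_0=\frac\rho K\sum_{t=0}^N\frac{\omega_t}{h^x_{i(t)}h^y_{j(t)}}\;a_{i(t)}b_{j(t)}^\top .$$
Take $x,y$ in the two spans, with combined node values $A_v=h_v\xi_v$. By the AM–GM inequality, (5) and (4),
$$|x^\top\mathbf C_0y|\le\frac\rho{2K}\sum_v\mu_v\xi_v^2\le\frac\rho{2K}A^\top\mathbf MA=\frac\rho2(\|x\|^2+\|y\|^2).$$
Hence $\|\mathbf C_0\|\le\rho$.

Suppose call $t+1$ is an $x$-call and $l\le j(t)$. Rung $t'$ contributes to $\mathbf C_0g_l$ only if $j(t')<l$. This forces $t'<t$, and so $i(t')\le i(t)$. Therefore $\mathbf C_0g_l\in\mathrm{span}(f_1,\dots,f_{i(t)},a_{i(t)})$. The same argument applies to $y$-calls, so Lemma 1 applies.

From now on, let $(x,y)$ solve (10) and let $A_v=h_v\xi_v$ be its node values. All terms of the Neumann series for (10) have nonnegative node values, and the rungs connect all nodes. Hence every $\xi_v$ is positive. Put $\ell_v=\log\xi_v$, and let $\delta_e$ be the difference of $\ell$ across an edge or rung $e$.

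*Step 3: an energy bound.* By (5), system (10) says that at every node
$$\sum_{v'\sim v}\kappa_{vv'}(\xi_v-\xi_{v'})+\rho\sum_{\text{rungs }t=\{v,o\}}\omega_t(\xi_v-\xi_o)+(1-\rho)\mu_v\xi_v$$
equals a nonnegative source term. Divide by $\xi_v$ and sum over $v$ to get
$$\sum_{\text{rail}}\kappa_e(\cosh\delta_e-1)+\rho\sum_{\text{rungs}}\omega_e(\cosh\delta_e-1)\le\frac{1-\rho}2(N+2K).\tag{6}$$

The function $u\mapsto\cosh\sqrt u-1$ is convex and vanishes at $0$. Take its tangents at $u=4\tau^2$ and $u=\tau^2$. With $\lambda=\sinh\tau/(2\tau)$, they give constants $\chi_1,\chi_2\ge0$ such that
$$\lambda\cosh\tau\cdot\delta^2\le\cosh\delta-1+\chi_1,\qquad \lambda\delta^2\le\cosh\delta-1+\chi_2 .$$
Equality holds at $\delta=2\tau$ in the first and at $\delta=\tau$ in the second.

Lemma 2(b) gives $\sum_{\text{rail}}\kappa_e\le\frac L4\sum_vm_vh_v^2\le\frac L4(N+2K)$. Equation (2) can be written as
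$$\tfrac{1-\rho}2=\tf{L}{4}(\cosh2\tau-1)+\tfrac\rho2(\cosh\tau-1),$$
where the first coefficient is $L/4$. Put $D=L\cosh\tau+\rho/2$. The two equality cases then give $\frac{1-\rho}2+\frac L4\chi_1+\frac\rho2\chi_2=\lambda\tau^2D$. Using the first tangent on rail edges and the second on rungs, (6) yields
$$\mathcal E:=\cosh\tau\sum_{\text{rail}}\kappa_e\delta_e^2+\rho\sum_{\text{rungs}}\omega_e\delta_e^2\le(N+2K)\,\tau^2D .\tag{7}$$

*Step 4: a resistance bound.* Put $\nu=L\cosh\tau/D$, so that $1-\nu=\rho/(2D)$. For rung $t$ with endpoints $v$ and $o$, define
$$Z_t=(1-\nu)\frac{\ell_v+\ell_o}2+\nu\,\frac{h_v^2\ell_v+h_o^2\ell_o}{h_v^2+h_o^2}.$$
This is a convex combination of $\ell_v$ and $\ell_o$, symmetric in the endpoints. For the triangle $(v,v',o)$ of call $t$, write
$$\alpha=h_v,\quad\alpha'=h_{v'},\quad\beta=h_o,\qquad W=\frac{\alpha^2}{\alpha^2+\beta^2},\quad W'=\frac{\alpha'^2}{\alpha'^2+\beta^2}.\tag{8}$$
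Comparing coefficients gives
$$2(Z_{t-1}-Z_t)=\nu(W+W')(\ell_v-\ell_{v'})+\big(1-\nu+\nu(W-W')\big)(\ell_v-\ell_o)+\big(1-\nu-\nu(W-W')\big)(\ell_o-\ell_{v'}).$$
The share of this triangle in $\mathcal E$ is
$$\mathcal E_t=\frac{L\cosh\tau}4\alpha\alpha'(\ell_v-\ell_{v'})^2+\frac\rho4(\ell_v-\ell_o)^2+\frac\rho4(\ell_o-\ell_{v'})^2 .$$
By Cauchy–Schwarz, $(Z_{t-1}-Z_t)^2\le\mathcal E_t\mathcal R_t$, where
$$D\mathcal R_t=1-\nu+\nu\Big[\frac{(W+W')^2}{\alpha\alpha'}+\frac{2L\cosh\tau}\rho(W-W')^2\Big].$$
If $\gamma=0$, then $\nu=0$ and the rail term is absent.

Equation (2) gives $\cosh\tau\le1/\rho$. Since $\rho\ge0.9$, it follows that $2\cosh\tau/\rho\le5/2$. Lemma 2(c) now yields $D\sum_{t=1}^N\mathcal R_t\le N+K/2$.

Let $*$ denote the first $x$-node. The unused weight of rung $0$ contributes $\mathcal E_0=\frac{\rho K}2\delta^2$ to $\mathcal E$, where $\delta$ is the difference across that rung. So $(\ell_*-Z_0)^2\le\mathcal E_0\mathcal R_0$ with $\mathcal R_0=2/(\rho K)$. Also $D\mathcal R_0\le(\frac52L+1)/K\le\frac52K$. Summing, and using Cauchy–Schwarz and (7), we obtain
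$$\ell_*-Z_N\le\sqrt{\mathcal E\sum_{t=0}^N\mathcal R_t}\le\tau(N+3K).\tag{9}$$

*Step 5: conclusion.* We have $A_*=\eta\langle a_0,(\mathbf I-\mathbf C_0\mathbf C_0^\top)^{-1}a_0\rangle\ge\eta$. Since $m_*\ge(K+1)/2$, Lemma 2(b) gives $h_*^2\le N+4$. By (2), $L\tau^2\le1-\rho$ and $\tau^2\le2(1-\rho)/\rho$. Hence $K^2\tau^2\le1/3$.

One endpoint $v$ of rung $N$ has $\ell_v\ge Z_N$. By (9) and Lemma 2(a), it satisfies
$$A_v\ge\frac{\eta\,e^{-\sqrt3}}{\sqrt{2(N+4)}}\,e^{-\tau N}.$$
This node is the last on its rail, so Lemma 1 gives $\sin\theta\ge\frac2{\sqrt5}A_v$. Finally, $e^{-\sqrt3}/\sqrt{10}>1/20$. $\square$

### Proof of Theorem 2

The root $\tau$ is continuous in $(\rho,\gamma)$. Choose $\rho<\rho'<\hat\rho<1$ and $\gamma<\hat\gamma<1$ so that the root $\hat\tau$ for $(\hat\rho,\hat\gamma)$ exceeds $\tau'$. Build (3) from $(\hat\rho,\hat\gamma)$. All constants below depend only on $k,\rho,R,\gamma,\tau'$.

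*One stage.* Suppose the input has $\sin\theta\le s$, with $s$ small. Put $\mathbf P_x=\mathbf I-\mathbf\Phi\mathbf\Phi^\top$, $\mathbf P_y=\mathbf I-\mathbf\Psi\mathbf\Psi^\top$ and $\mathbf C_\perp=\mathbf P_x\mathbf C\mathbf P_y$. Splitting $\mathbf C$ into its top-$k$ part and the remainder gives
$$\|\mathbf C_\perp\|\le\sigma_{k+1}+\sigma_1s^2,\qquad \sigma_{\min}(\mathbf S)\ge\sigma_k(1-s^2)-\sigma_{k+1}s^2\ge\sigma_k(1-2s^2).$$
For blocks $\mathbf F\perp\mathbf\Phi$ and $\mathbf G\perp\mathbf\Psi$, consider the linear system
$$\mathbf F=\mathbf P_x\mathbf C(\mathbf\Psi+\mathbf G)\mathbf S^{-1},\qquad \mathbf G=\mathbf P_y\mathbf C^\top(\mathbf\Phi+\mathbf F)\mathbf S^{-1}.$$
Its linear part $H(\mathbf F,\mathbf G)=(\mathbf C_\perp\mathbf G\mathbf S^{-1},\mathbf C_\perp^\top\mathbf F\mathbf S^{-1})$ is symmetric in the Frobenius inner product. For small $s$,
$$\|H\|\le\frac{\rho+Rs^2}{1-2s^2}\le\rho'.$$
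Let $z^\star$ be the solution of the system.

Write the canonical subspaces as the spans of $\mathbf\Phi+\mathbf F^\circ$ and $\mathbf\Psi+\mathbf G^\circ$, with $\mathbf F^\circ\perp\mathbf\Phi$ and $\mathbf G^\circ\perp\mathbf\Psi$. Both corrections have norm $O(s)$. Since $\mathbf C$ maps $\mathbf V$ to $\mathbf U$,
$$\mathbf C(\mathbf\Psi+\mathbf G^\circ)=(\mathbf\Phi+\mathbf F^\circ)(\mathbf S+\mathbf\Phi^\top\mathbf C\mathbf G^\circ).$$
So $(\mathbf F^\circ,\mathbf G^\circ)$ satisfies the first equation up to the term $\mathbf F^\circ\mathbf\Phi^\top\mathbf C\mathbf G^\circ\mathbf S^{-1}=O(s^2)$. The same holds for the second equation. Hence $z^\star=(\mathbf F^\circ,\mathbf G^\circ)+O(s^2)$.

In Algorithm 1, the warm start is exact along $\mathbf\Phi$, and projecting the reply does not increase its error. So Lemma 3 applies to this system. Also $\sigma_{\min}(\mathbf\Phi+\mathbf F)\ge1$ whenever $\mathbf F\perp\mathbf\Phi$, so the sine of the angle between $\mathbf\Phi+\mathbf F$ and $\mathbf U$ is at most $\|\mathbf F-\mathbf F^\circ\|$. Thus there are constants $\Lambda\ge1$ and $s_0>0$ such that, for $s\le s_0$, the output satisfies
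$$\sin\theta\le\Lambda(s^2+e^{-\hat\tau n}s).$$

*All stages.* Decrease $s_0$ so that $2\Lambda\sqrt{s_0}\le1$. While $s_j>\epsilon$, put $s_{j+1}=\max\{s_j^{3/2},\epsilon\}$. A stage of length $\hat\tau^{-1}\log(s_j/s_{j+1})+O(1)$ improves the bound $s_j$ to $s_{j+1}$. The total is
$$\hat\tau^{-1}\log\tfrac1\epsilon+O(\log\log\tfrac1\epsilon)\le\tfrac1{\tau'}\log\tfrac1\epsilon+O(1).$$

*Start-up.* Repeat a call $n$ times with the same orthonormal target $\mathbf\Psi$, starting from zero and warm-starting with the last reply. This computes $\mathbf C\mathbf\Psi$ with error at most $\delta\sigma_k$, where $\delta=\gamma^n\sqrt kR$. If $\mathbf\Psi$ has angle $\vartheta\le\pi/4$ and $\delta\le1/5$, the tangent of the new angle is at most
$$\frac{\rho\sin\vartheta+\delta}{\cos\vartheta-\delta}\le\rho\tan\vartheta+4\delta .$$
Choose $n$ so that $8\delta\le(1-\rho)s_0$. A bounded number of these steps, alternating the views and orthonormalizing, reaches $\sin\theta\le s_0$. Inserting unused calls makes the order strictly alternating. $\square$

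### Proof of Theorem 3

Take two rails of length $T$ and identify them through $a_i\leftrightarrow b_i$. Put $d_i=a_i-a_{i+1}$ and, on their common span,
$$\mathbf C_0=\rho\Big(\mathbf I-\frac K2\sum_{i<T}d_id_i^\top\Big).$$
Each bracket in (4) is at least $\frac{K^2}4(A_i-A_{i+1})^2$. Hence $\frac K2\sum_id_id_i^\top\preceq2\mathbf I$ and $\|\mathbf C_0\|\le\rho$. For $l\le t$, only indices $i<t$ contribute to $\mathbf C_0f_l$. So $\mathbf C_0f_l\in\mathrm{span}(f_1,\dots,f_t,a_t)$, and Lemma 1 applies to rounds.

Let $(x,y)$ solve (10). Then $z=x+y$ satisfies $(\mathbf I-\mathbf C_0)z=\eta a_0$. Its node values satisfy $A_0\ge\eta/2$ and
$$\kappa\sum_{i'\sim i}(A_i-A_{i'})+(1-\rho)m_iA_i=K\eta\,\mathbf 1_{i=0},\qquad \kappa=\frac{(1-\rho)L}4+\frac{\rho K^2}2 .$$
By the minimum principle, all $A_i$ are positive. Divide by $A_i$ and sum, using $\sum_im_i=T+K$:
$$\sum_{i<T}\Big(\cosh\log\frac{A_i}{A_{i+1}}-1\Big)\le(T+K)\frac{1-\rho}{2\kappa}=(T+K)(\cosh\tau_u-1).$$
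Jensen's inequality, with an extra zero term of weight $K$, gives $\log(A_0/A_T)\le(T+K)\tau_u$.

For $\rho\ge0.9$, we have $K\tau_u\le2\,\mathrm{artanh}(1/\sqrt{19})<1/2$. One of $x,y$ has last node value at least $A_T/2$. Lemma 1 gives
$$\sin\theta\ge\frac{1-\rho}{4\sqrt{5e}}\,e^{-\tau_uT}\ge\frac{1-\rho}{20}\,e^{-\tau_uT}.$$
Finally, an adaptively chosen call can be simulated by a round whose other call is empty. $\square$

**Lemma 1** *Fix a pattern of $n_x$ $x$-calls and $n_y$ $y$-calls, made singly or in rounds, and take rails of these lengths. Let $\mathbf C_0$ map the span of the $y$-rail to that of the $x$-rail, with $\|\mathbf C_0\|\le\rho$. Suppose that whenever the $(i+1)$-st $x$-call is submitted after $j$ replies to $y$-calls,*
$$\mathbf C_0g_l\in\mathrm{span}(f_1,\dots,f_i,a_i)\quad\text{for all }l\le j,$$
*and suppose the symmetric condition holds for $\mathbf C_0^\top$. Let $(x,y)$ solve*
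$$x=\eta a_0+\mathbf C_0y,\qquad y=\mathbf C_0^\top x.\tag{10}$$
*Consider a deterministic algorithm with this pattern and budget $m$, in dimension at least $\max\{n_x,n_y\}+m+k+1$. There are an instance and a $\gamma$-solver on which*
$$\sin\theta\ge\tfrac2{\sqrt5}\max\{|\langle a_{n_x},x\rangle|,\ |\langle b_{n_y},y\rangle|\}.$$

**Proof** Equation (10) gives $\|(x,y)\|\le\eta/(1-\rho)=1/2$ and $\langle a_0,x\rangle\ge0$. Put $c_0=\sqrt{1-\eta\langle a_0,x\rangle}\in[\sqrt3/2,1]$. Add unit vectors $f_0,g_0$ orthogonal to the rails, and let
$$\mathbf C=\mathbf C_0+(c_0f_0+\eta a_0)g_0^\top,\qquad u=c_0f_0+x,\qquad v=g_0+y .$$
Then $\mathbf Cv=u$ and $\mathbf C^\top u=v$. On $g_0^\perp$, the matrix $\mathbf C$ has norm at most $\rho$. So its top singular value is $1$, and all others are at most $\rho$.

Append a $(k-1)$-dimensional identity block and pad with zeros. The initial blocks consist of the appended directions together with $f_0$ and $g_0$. Then $\sigma_1=\dots=\sigma_k$ and $\tan\theta_0\le1/\sqrt3$. To realize the instance by data, halve $\mathbf C$ and take $r_x=r_y=1/2$. The required joint covariance is then positive semidefinite, and the scaling does not affect the argument.

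We place these vectors in the two ambient spaces while the algorithm runs. At first, only the initial blocks are placed. If a submitted vector has a component orthogonal to everything placed in its view, that component is declared a padding direction. At the $(i+1)$-st $x$-call, we place $f_{i+1}$ orthogonally to everything placed so far. The reply is the projection of $\mathbf C\mathbf\Psi$ onto the placed directions. We treat $y$-calls in the same way.

Every reply and inner product depends only on placed directions. After the output, we complete the placement orthonormally, which the dimension permits. This gives one fixed instance consistent with the whole run.

By hypothesis, just before the $(i+1)$-st $x$-call the unplaced part of $\mathbf C\mathbf\Psi$ has the form $a_iz^\top$ for some vector $z$. The warm start has no unplaced part, so its error is at least $\|z\|$. The reply has error $\|\gamma a_{i+1}z^\top\|_F=\gamma\|z\|$. Thus (1) holds, and likewise for $y$-calls.

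The output blocks are orthogonal to $a_{n_x}$ and $b_{n_y}$. Since $u\in\mathbf U$, $v\in\mathbf V$ and $\|u\|,\|v\|\le\sqrt5/2$, the bound follows. $\square$

**Lemma 2** *For the ladder of any order, there are scales $h_v>0$ with $h_v(\mathbf Mh)_v=\mu_v$ for all $v$. They satisfy:*

*(a) $h_v^2\ge1/2$ for all $v$;*

*(b) $\sum_vm_vh_v^2\le N+2K$;*

*(c) in the notation (8),*
$$\sum_{t=1}^N\Big[\frac{(W+W')^2}{\alpha\alpha'}+\frac{5L}2(W-W')^2\Big]\le N+\frac K2 .$$

**Proof** The matrix $\mathbf M$ is positive definite and every $\mu_v$ is positive. So $\frac12h^\top\mathbf Mh-\sum_v\mu_v\log h_v$ has a minimizer in the open positive orthant. Its stationarity condition is the required equation. Summing that equation gives $h^\top\mathbf Mh=N+2K$, which implies (b).

A rail edge at $v$ contributes $1/2$ to $m_v$, and its triangle contributes $1/4$ to $\mu_v$. Each end of a rail contributes a further $K/2$ to both. Hence $m_v\le2\mu_v$. At a node where $h$ is smallest, the Laplacian term of $\mathbf Mh$ is nonpositive, so $\mu_v\le m_vh_v^2$. This proves (a).

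For (c), multiply $h_v(\mathbf Mh)_v-\mu_v=0$ by $\varphi(h_v)$, where $\varphi(h)=2/h^2-1$, and sum over $v$. Each of the four rail ends contributes
$$\frac K2\varphi(h)(h^2-1)=\frac K2\Big(3-h^2-\frac2{h^2}\Big)\le\frac K8 .$$
The triangle of call $t$ contributes
$$\mathcal T_t=\frac L4(\alpha-\alpha')\big(\alpha\varphi(\alpha)-\alpha'\varphi(\alpha')\big)+\frac{\alpha^2\varphi(\alpha)+\alpha'^2\varphi(\alpha')}2-\frac{\varphi(\alpha)+\varphi(\alpha')}4-\frac{\varphi(\beta)}2 .$$
The total is zero, so $\sum_t\mathcal T_t\ge-K/2$.

Put $s=(\alpha-\alpha')^2/(4\alpha\alpha')$. Expanding, and then using (a) and the AM–GM inequality,
$$\mathcal T_t=3-Ls(2+\alpha\alpha')-\Big(\alpha\alpha'+\frac1{\alpha\alpha'}\Big)(1+2s)-\frac1{\beta^2}\ \le\ 1-\frac{5L}2s-4s-\frac1{\beta^2}.\tag{11}$$
Next, $W\le\alpha/(2\beta)$ and $W'\le\alpha'/(2\beta)$. With (a), this gives
$$\frac{(W+W')^2}{\alpha\alpha'}\le\frac{1+s}{\beta^2}\le\frac1{\beta^2}+2s.\tag{12}$$
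Finally, $(\alpha^2+\beta^2)(\beta^2+\alpha'^2)\ge\beta^2(\alpha+\alpha')^2$ by Cauchy–Schwarz. Therefore
$$(W-W')^2=\frac{\beta^4(\alpha^2-\alpha'^2)^2}{(\alpha^2+\beta^2)^2(\alpha'^2+\beta^2)^2}\le\Big(\frac{\alpha-\alpha'}{\alpha+\alpha'}\Big)^2\le s.\tag{13}$$
By (11)–(13), the $t$-th term in (c) is at most $1-\mathcal T_t$. Summing over $t$ proves (c). $\square$

**Lemma 3** *Let $0<\rho'<\rho<1$ and $0\le\gamma'<\gamma<1$, and build (3) from $(\rho,\gamma)$. Then $p,q,w$ are polynomials.*

*Let $H$ be a symmetric operator on a direct sum of two Euclidean spaces that exchanges the summands, with $\|H\|\le\rho'$. Let $z^\star=Hz^\star+g$. A subscript $[t]$ denotes the first component for odd $t$ and the second for even $t$. Let $J_t$ lie in the corresponding summand, with $J_t=0$ for $t\le0$. Suppose that for $t\ge1$,*
$$\|(p*J)_t-F_t^\star\|\le\gamma'\|(w*J)_t-F_t^\star\|,\qquad F_t^\star=H(q*J)_t+g_{[t]} .$$
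*Then $\|(p*J)_t-z^\star_{[t]}\|\le\Lambda r^t\|z^\star\|$, where $\Lambda$ depends only on $\rho,\rho',\gamma,\gamma'$.*

**Proof** Multiplying (2) by $2r^2(1-\gamma)^2$ gives
$$\rho(1-\gamma)^2r(1+r^2)=2(r^2-\gamma)(1-\gamma r^2).$$
By this identity, the numerator of $w$ vanishes at $s=\gamma$, so $w$ and $p$ are polynomials. The same identity gives $p(r)=w(r)=q(r)\ne0$.

For $\zeta=e^{i\vartheta}$ and $s=\zeta^2$, define the real numbers
$$E=\frac{\rho(1-\gamma)^2\cos\vartheta}{|1-\gamma s|^2},\qquad B=2c\sin\vartheta\,\frac{|1-r^2s|^2}{|1-\gamma s|^2}.$$
Using $(s-a)(1-as)=s|1-as|^2$ for real $a$, we obtain from (3)
$$\frac wq=E-\frac{iBs}{1-\gamma s},\qquad \frac pq=E-\frac{i\gamma B}{1-\gamma s}.$$
Hence, for every real $\lambda$,
$$|p-\lambda q|^2-\gamma^2|w-\lambda q|^2=(1-\gamma^2)|q|^2(E-\lambda)^2\ge0.\tag{14}$$

Let $|\lambda|\le\rho'$. The function $p/q-\lambda$ is positive at $\zeta=1$ and negative at $\zeta=-1$. Since $\mathrm{Re}\,(1-\gamma s)^{-1}>0$, its imaginary part has the sign of $-\sin\vartheta$. Its winding number is therefore $-1$. The polynomial $q$ has exactly one zero in the unit disc, so $p-\lambda q$ has none in the closed disc.

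It follows that $(w-\lambda q)/(p-\lambda q)$ is analytic on the closed disc. By (14), its modulus is at most $1/\gamma$. By compactness, $1/(p-\lambda q)$ is bounded there, uniformly in $|\lambda|\le\rho'$.

Put $\tilde J_t=r^{-t}(J_t-z^\star_{[t]}/q(r))$ for $t\ge-5$, and $\tilde J_t=0$ for $t<-5$. Define
$$e_t=\sum_j(p_j-q_jH)\tilde J_{t-j},\qquad e_t'=\sum_j(w_j-q_jH)\tilde J_{t-j}.$$
Because $p(r)=w(r)=q(r)$, the hypothesis says that $\|e_t\|\le\gamma'\|e_t'\|$ for $t\ge1$. The six terms $e_{-5},\dots,e_0$ are $O(\|z^\star\|)$.

Let $\|\cdot\|_T$ be the $\ell^2$ norm over $t\le T$. Diagonalize $H$. The map $e\mapsto e'$ is causal, so Parseval's identity gives $\|e'\|_T\le\|e\|_T/\gamma$. Hence
$$\|e\|_T\le O(\|z^\star\|)+\frac{\gamma'}\gamma\|e\|_T ,$$
and $\|e\|_T=O(\|z^\star\|)$ uniformly in $T$. The bound on $1/(p-\lambda q)$ gives the same estimate for $\|\tilde J\|_T$. The claim follows from $(p*J)_t-z^\star_{[t]}=r^t\sum_jp_j\tilde J_{t-j}$. $\square$
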